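# Trading Benefit against Harm Makes Exploration Free: A Regret Dichotomy for Varying Coefficient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A dose chosen to maximize benefit is a poor experiment, because it reveals little about where the maximum lies. A learner therefore has to give suboptimal doses, at a regret cost of order $\sqrt T$. We show that weighing benefit against an observed harm removes this cost. We study contextual bandits with continuous doses, in which benefit and harm follow generalized linear models with context-dependent coefficients. There are two main results. (i) For almost every instance with an interior trade-off, the optimal doses alone identify every parameter. For a scalar dose, this needs only one non-affine link and a context distribution without atoms. (ii) Under a linear harm penalty, a policy that deviates from greedy only finitely often then has regret $(\Gamma+o(1))\log T$, and no policy improves the constant $\Gamma$ on a set of positive measure. If the harm, the nonlinearity or the context is removed, every policy has regret of order at least $\sqrt T$ on almost every instance with nondegenerate interior optima. We also treat drug combinations and threshold penalties.

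## 1 Introduction

A bandit learner must balance acting well now against learning for later. In a contextual bandit it first sees side information, such as a patient's covariates. The balance matters most in medicine, where exploring means knowingly giving someone an inferior treatment.

Treatments also cause harm. The paper *Maximizing Benefits under Harm Constraints*, cited below as MBHC, models benefit and harm by two generalized linear models. Their predictors are polynomials in the dose, with coefficients that vary with the context. MBHC states an $O(\sqrt{T\log T})$ regret bound for an $\epsilon_t$-greedy policy and closes by asking whether a better bound is possible. It also notes an apparent drawback of the second objective: the best dose can no longer be found by maximizing a linear predictor.

We show that this loss of linearity makes the problem much easier. With one objective, the patients who share an optimal dose lie on a hyperplane of contexts, so part of the response to that dose is never seen. With two objectives the hyperplane bends, and the patients on it span the whole feature space. This picture is accurate when contexts have a density in enough dimensions. Our main theorem shows that its conclusion holds for every atomless context distribution, including one covariate with an arbitrary basis expansion.

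The result is an exact dichotomy. Take a scalar dose, a linear penalty, and almost any instance with nondegenerate interior optima. The best attainable regret is logarithmic if there is a harm and some link is not affine. Otherwise it is of order $\sqrt T$, up to a logarithm. In the first case we find the optimal constant, and greedy dosing attains it after finitely many exploratory rounds.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents the policy and the theorems, Section 5 gives an example, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Related Work

**1) Generalized linear bandits and harm:** Optimism gives regret $\tilde O(\sqrt T)$ in generalized linear bandits (Filippi et al., 2010), and our worst-case bound follows that argument. The model and objective come from MBHC. We work on the continuous dose range from which its arms are sampled, and we do not use its regret bound. Dragazis & Pacchiano (2026) study continuous dosing under cost constraints with a known dose-response shape.

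**2) Continuous actions:** Greedy estimation and control can fail to learn (Lai & Robbins, 1982). In pricing, uninformative actions force $\sqrt T$ regret (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014), also with varying coefficients (Ban & Keskin, 2021). Logarithmic regret is known under additional information, such as well-separated demand curves (Broder & Rusmevichientong, 2012) or known demand at one price (Qiang & Bayati, 2016). In system identification, sufficiently complex feedback is known to restore identifiability (Gustavsson et al., 1977). We determine when the *optimal* rule is complex enough.

**3) Exploration-free bandits:** Greedy succeeds under diversity or smoothing assumptions on the contexts (Kannan et al., 2018; Bastani et al., 2021; Chai et al., 2026). Hao et al. (2020) and Papini et al. (2021) obtain small regret by assuming that optimal actions span the feature space. Slivkins et al. (2025) characterize the success of greedy for finite classes, and find that it fails on almost all of their polynomial bandits without contexts. To our knowledge, the spanning property has not previously been derived from a conflict between objectives.

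Table 1: Sources of information and regret.

| Work | Actions | Source of information | Regret |
|---|---|---|---|
| Bastani et al. | two arms | assumed covariate diversity | $O(\log T)$ |
| Ban & Keskin | continuous | forced experiments | $\tilde\Theta(\sqrt T)$ |
| MBHC | $K$ doses | forced experiments | $O(\sqrt{T\log T})$, as stated |
| This paper | continuous | the benefit–harm trade-off | $(\Gamma+o(1))\log T$, optimal |

**4) Techniques:** Monitoring the design matrix to decide whether to explore follows Bastani et al. (2021). Our logarithmic lower bound combines the van Trees inequality, used for bandits by Goldenshluger & Zeevi (2013), with Le Cam's argument that superefficiency is confined to null sets (van der Vaart, 1998, Ch. 8). The first step of Lemma 4 resembles classical arguments on separately algebraic functions (Bochner & Martin, 1948).

## 3 System Model and Problem Formulation

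In round $t$ the learner sees a context $X_t\in\mathbb R^d$ and chooses a dose $A_t\in[0,1]^m$. It then observes a benefit $Y_{0,t}$ and harms $Y_{1,t},\dots,Y_{k,t}$. Contexts are i.i.d. copies of $X$. Any known feature transformation, common to all outcomes, has already been applied to $X$.

**1) Varying coefficient models:** Let $v_j(u)$ list the monomials in $u$ of degree at most $D_j$, where $D_j\ge1$. A coefficient vector $c=(c_0,\dots,c_k)\in\mathbb R^p$ defines predictors $\xi_j(c,u)=c_j^\top v_j(u)$. Context $x$ has coefficients $c=\eta x$.

The unknown matrix $\eta\in\mathbb R^{p\times d}$ is the *instance*. It lies in a known compact convex set $\Theta$ with nonempty interior. We also view $\eta$ as a vector with blocks $\eta_j$, so that
$$\xi_j(\eta x,u)=\eta_j^\top\phi_j(x,u),\qquad \phi_j(x,u)=v_j(u)\otimes x .$$
Given the past, $X_t$ and $A_t$, the outcomes are independent. Outcome $j$ has log-density $\ell_j(\cdot,\xi_j)$ and mean $\mu_j(\xi_j)$. We call $\mu_j$ its link. MBHC has $m=k=1$, $D_0=2$ and $D_1=1$. We assume the following.

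**A1:** $X$ has compact support $S$, its first coordinate is $1$, and $\mathbb E XX^\top\succ0$.

**A2:** Each $\mu_j$ is real-analytic on $\mathbb R$, with $\mu_j'>0$.

**A3:** Uniformly in $y$ and in bounded $z$, $-\partial_z^2\ell_j$ is bounded and bounded away from zero, and $\partial_z^3\ell_j$ is bounded. Under $z$, the score $\partial_z\ell_j$ is centered and uniformly sub-Gaussian, with continuous variance $i_j(z)=-\mathbb E\,\partial_z^2\ell_j$.

These cover binary outcomes with logit, probit or complementary log-log links, and Gaussian outcomes with the identity link.

**2) Best dose and regret:** With weights $\lambda_j>0$, the utility is
$$U(c,u)=\mu_0(\xi_0)-\sum_{j=1}^k\lambda_j\,\psi_j(\mu_j(\xi_j)).$$
The *threshold penalty* of MBHC is $\psi_j(z)=(z-\theta_j)_+$. The *linear penalty* is $\psi_j(z)=z$, which for nonnegative harms is the case $\theta_j=0$.

Let $F(c)$ be the lexicographically first maximizer of $U(c,\cdot)$, and let $\pi_\eta(x)=F(\eta x)$. Define
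$$\Delta_\eta(x,u)=U(\eta x,\pi_\eta(x))-U(\eta x,u),\qquad \mathcal R_T=\sum_{t\le T}\Delta_\eta(X_t,A_t),\qquad R_T(\eta)=\mathbb E_\eta\mathcal R_T .$$
Policies do not know $T$. For instances and coefficient vectors, "almost every" (a.e.) refers to Lebesgue measure.

**3) Classes of instances:** Let $\mathcal T$ be the set of $c$ having an interior maximizer at which every harm exceeds its threshold. Under the linear penalty, only interiority is required.

- $\eta$ is a **trade-off instance** if $\mathbb E[XX^\top\mathbf 1\{\eta X\in\mathcal T\}]\succ0$. If $X$ gives no mass to proper linear subspaces, this just says $\mathbb P(\eta X\in\mathcal T)>0$.
- $\eta$ is **regular** if for every $x\in S$ the maximizer is unique and interior, puts no harm exactly at its threshold, and has nonsingular Hessian $\nabla_u^2U$. Regular instances form an open set.
- $\eta$ is **informative** if it is interior to $\Theta$, the maximizer at $X$ is almost surely unique, and the Fisher information of the optimal rule is nonsingular:
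$$\mathcal I(\eta)=\mathbb E\big[\operatorname{diag}_j\big(i_j(\xi_j)\,\phi_j\phi_j^\top\big)(X,\pi_\eta(X))\big]\succ0 .$$

## 4 Policy Design and Main Results

Let $\hat\eta_t$ maximize the likelihood of the first $t$ rounds over $\Theta$. Put
$$G_{j,t}=\mathrm{Id}+\sum_{s\le t}(\phi_j\phi_j^\top)(X_s,A_s),\qquad G_t=\operatorname{diag}_jG_{j,t},\qquad w_t(x,u)=\sum_j\|\phi_j(x,u)\|_{G_{j,t}^{-1}} .$$
Let $L$ be a Lipschitz constant of $U$ in each predictor, over the range allowed by $\Theta$. The following confidence bound is standard.

**Lemma 1.** *There is a constant $C_0$ such that $\beta_t=C_0\sqrt{\log(t+2)}$ satisfies $\mathbb P_\eta(\|\hat\eta_t-\eta\|_{G_t}>\beta_t)\le(t+1)^{-5}$ for all policies and all $\eta\in\Theta$.*

---
**Algorithm 1:** Greedy dosing with an optimistic fallback

For $t=0,1,2,\dots$, compute $\hat\eta_t$ and observe $X_{t+1}$.

- If $\lambda_{\min}(G_t)\ge t/\log(t+2)$, give the greedy dose $F(\hat\eta_tX_{t+1})$.
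- Otherwise, give a dose maximizing $U(\hat\eta_tX_{t+1},u)+L\beta_tw_t(X_{t+1},u)$.

---

We also analyze the $\epsilon_t$-greedy rule with the schedule of MBHC. It gives a uniformly random dose with probability $\min\{1,C\log t/t\}$, and the greedy dose otherwise.

The first theorem is the central one. Write $X=(1,\tilde X)$.

**Theorem 1 (optimal doses identify the model).** *Suppose the law of $X$ has no atoms.*

*(a) Almost every trade-off instance is informative under any one of these conditions:*

- *(C1) $m=1$, $k\ge1$, and some link is not affine.*
- *(C2) $k\ge m$, and none of $\mu_1',\dots,\mu_m'$ is an algebraic function.*
- *(C3) $k\ge1$, some link is not affine, $\tilde X$ has a density, and $d>p$.*

*(b) Let $m=k=1$ with the threshold penalty, and let $\tilde X$ have a density. Consider the instances in which the optimal dose is, with positive probability each, interior with harm equal to $\theta_1$ and interior with harm below $\theta_1$. Almost all of them are informative.*

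Logit, probit and complementary log-log links meet the requirement on the links in (C2), since their derivatives decay faster than any power.

Under the linear penalty, Lemma 7 shows that for a.e. $\eta$ there is a matrix $H(\eta)\succeq0$ with
$$\rho_\eta(h):=\mathbb E\,\Delta_\eta(X,\pi_{\eta+h}(X))=\tfrac12h^\top H(\eta)h+o(|h|^2).\tag{1}$$
No margin assumption is needed. At regular instances, Taylor's theorem gives $H=\mathbb E[(D_\eta\pi_\eta)^\top(-\nabla_u^2U)\,D_\eta\pi_\eta]$. Set
$$\Gamma(\eta)=\tfrac12\operatorname{tr}\big(H(\eta)\,\mathcal I(\eta)^{-1}\big).$$

**Theorem 2 (upper bounds).**

*(a) Algorithm 1 has $R_T=O(\sqrt T\log T)$ uniformly over $\Theta$.*

*(b) At every informative instance, its expected total number of optimistic rounds is finite and $R_T=O(\sqrt T)$. On any compact set of regular informative instances, $R_T=O(\log T)$ uniformly.*

*(c) Under the linear penalty, it has $R_T(\eta)=(\Gamma(\eta)+o(1))\log T$ at a.e. informative instance.*

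*(d) The $\epsilon_t$-greedy rule has $R_T=O(\sqrt T)$ at every informative instance, and $R_T=O(\log^2T)$ at the instances in (c).*

**Theorem 3 (lower bounds).** *Fix any policy.*

*(a) Under the linear penalty, $\limsup_T R_T(\eta)/\log T\ge\Gamma(\eta)$ at a.e. informative instance. Moreover $\Gamma>0$ at a.e. informative trade-off instance.*

*(b) We have $\limsup_T R_T(\eta)/\sqrt T>0$ at a.e. regular instance of each of the following kinds:*

1. *No harm matters: $k=0$, or all harms are below threshold at all optimal doses.*
2. *The penalty is linear, all links are affine, and $D_j\le D_0$ for all $j$.*
3. *There is no context: $d=1$.*

*(c) For $m=k=1$ with the threshold penalty, the conclusion of (b) holds at a.e. instance whose optimal dose is, with positive probability, interior with harm equal to $\theta_1$.*

Under the linear penalty, every regular instance is a trade-off instance. The three theorems therefore give the dichotomy.

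**Corollary.** *Take a scalar dose, atomless contexts, the linear penalty and $D_j\le D_0$. For a.e. regular instance, the optimal regret is $(\Gamma+o(1))\log T$ if $k\ge1$ and some link is not affine. Otherwise its order lies between $\sqrt T$ and $\sqrt T\log T$. Optimality is meant in the sense of Theorem 3.*

For the threshold penalty, the instances in Theorem 1(b) have optimal rate exactly $\sqrt T$. Algorithm 1 attains it with finitely many exploratory rounds.

*Sketch of proof.* A singular $\mathcal I$ gives a polynomial identity $Q(x,F(\eta x))=0$ on the support, linear in $x$. We pass to an analytic arc on which every such identity persists. Rescaling the arc turns it into a line in coefficient space. If such identities hold on all lines through typical points, a degree count shows that $F$ solves an equation affine in $c$. The first-order condition for the trade-off rules this out. Once $\mathcal I\succ0$, sublinear regret makes the design grow linearly, and the maximum likelihood estimate becomes efficient.

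## 5 An Example

Take the functional form simulated in MBHC: $X=(1,s)$ with $s$ uniform on $[0,1]$, and binary outcomes with means
$$q=\operatorname{expit}(a_0+a_1u+a_2u^2),\qquad r=\operatorname{expit}(b_0+b_1u).$$
All five coefficients are affine in $s$, and the utility is $q-\lambda r$. The instance with $\xi_0=-(u-\frac12)^2$ and $\xi_1=0$ is regular. So are all nearby instances, including an open set on which harm increases with dose.

Without harm, the optimal dose solves $a_1+2a_2u=0$. Adding a multiple of $a_1+2a_2u$ to the benefit predictor moves the optimum but changes nothing observed at the optimal doses. The regret is of order at least $\sqrt T$. The same happens with identity links, where the equation is $a_1+2a_2u=\lambda b_1$.

With logit links the equation is
$$q(1-q)(a_1+2a_2u)=\lambda\,r(1-r)\,b_1 .$$
For every $\lambda>0$ and a.e. nearby instance, observations along this single curve determine all ten parameters, and the regret is logarithmic. Some exceptional set is unavoidable: if no coefficient depends on $s$, everyone receives the same dose and $\mathcal I$ is singular.

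## 6 Conclusion

In varying coefficient bandits, a nonlinear trade-off between benefit and harm makes the optimal rule an adequate experiment. Under a linear penalty, the optimal regret falls from order $\sqrt T$ to $\Gamma\log T$, and deliberate exploration stops after finitely many rounds.

The results are asymptotic and concern continuous doses. We give no general bound on $\Gamma$, and $\mathcal I$ is nearly singular when the penalty or the heterogeneity is weak. Describing the transition between the two rates, and allowing the number of features to grow with $T$, remain open.

## Appendix A: Proof of Theorem 1

Let $D=\max_jD_j$, and let $U^\circ$ be the utility with the linear penalty. Let $\mathcal T_0\subseteq\mathcal T$ consist of the $c$ whose maximizer is unique and has nonsingular Hessian. Near such a maximizer, $U-U^\circ$ is constant. By compactness and the implicit function theorem, $\mathcal T_0$ is open and $F$ is analytic on it.

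**Lemma 2.** *For a.e. $c$ the maximizer is unique. The set $\mathcal T\setminus\mathcal T_0$ is null, and $DF$ has rank $m$ on $\mathcal T_0$.*

*Proof.* The function $\max_uU(c,u)$ is locally Lipschitz, hence differentiable a.e. At such a point, its gradient in $c_0$ equals $\mu_0'(\xi_0)v_0(u)$ for every maximizer $u$. This vector determines $u$.

The derivative of $\nabla_uU^\circ(c,u)$ in $c$ is onto, as one sees by adding to $\xi_0$ an affine function vanishing at $u$. This gives the rank claim. By the parametric form of Sard's theorem, it also shows that for a.e. $c$ all critical points of $U^\circ(c,\cdot)$ are nondegenerate. ∎

For each $x\in S$ the map $\eta\mapsto\eta x$ is onto. Fubini's theorem therefore gives
$$N\subset\mathbb R^p\text{ null}\quad\Longrightarrow\quad\mathbb P(\eta X\in N)=0\text{ for a.e. }\eta.\tag{2}$$

**Lemma 3.** *Let $P$ be a polynomial with $P(c,F(c))=0$ on a ball in $\mathcal T_0$. Then $P=0$ if either (i) $P$ is affine in $c$, $k\ge1$ and some link is not affine, or (ii) (C2) holds.*

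*Proof.* Replace $c$ by the Taylor coefficients of the predictors at $u$: the values $y_j$, the gradients $g_j$, and the remaining coefficients. This change of the variables $(c,u)$ is polynomial, has a polynomial inverse, and is linear in $c$. Locally the graph of $F$ is the set
$$g_0=\sum_{j\ge1}\lambda_j\frac{\mu_j'(y_j)}{\mu_0'(y_0)}\,g_j,\tag{3}$$
where all coordinates other than $g_0$ range over an open box.

(i) Let $\gamma_j(u)$ be the coefficient of $g_j$ in $P$. Substituting (3) gives
$$\gamma_j(u)+\lambda_j\frac{\mu_j'(y_j)}{\mu_0'(y_0)}\gamma_0(u)=0\qquad(j\ge1).$$
One of these ratios is nonconstant on the box, so $\gamma_0=0$. Then $P$ does not involve $g_0$ and vanishes on the box. Hence $P=0$.

(ii) In (3), replace $\mu_j'(y_j)$ by a new variable $\sigma_j$ for $1\le j\le m$, and substitute into $P$. The result is polynomial in each pair $(y_j,\sigma_j)$. It vanishes when $\sigma_j=\mu_j'(y_j)$ for all these $j$. Fix everything else and vary $y_1$. Since $\mu_1'$ is not algebraic, the result vanishes for every $\sigma_1$. Repeating the argument, it vanishes for all $\sigma_1,\dots,\sigma_m$. When $g_1,\dots,g_m$ form a basis, $g_0$ then ranges over $\mathbb R^m$. So $P$ vanishes on an open set. ∎

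Call $a\in\mathcal T_0$ **good** if there is $b\in\mathbb R^p$ with the following property. For $f(s)=F(a+sb)$, the only polynomials $A,B$ of degree at most $D$ satisfying
$$A(f(s))+sB(f(s))=0\quad\text{near }s=0\tag{4}$$
are $A=B=0$.

**Lemma 4.** *Under (C1) or (C2), a.e. $a\in\mathcal T_0$ is good.*

*Proof.* Suppose $a$ is not good. Comparing Taylor coefficients turns (4) into a linear system for the coefficients of $(A,B)$, with entries polynomial in $b$. It has a nonzero solution for every $b$, so all its maximal minors vanish identically. It therefore has a nonzero solution over the field $\mathbb R(b)$. Clearing denominators gives polynomials $A(b,u)$ and $B(b,u)$, not both zero, with
$$A(b,F(a+sb))+sB(b,F(a+sb))=0 .$$
By analyticity in $s$, this holds whenever $a+sb$ lies in a fixed ball around $a$.

Set $b=y/s$. For each small $y$, the left side is a Laurent polynomial in $s$ that vanishes for all $s\ne0$. Let $A_i,B_i$ be the homogeneous parts of degree $i$ in $b$, with $A_{-1}=0$. Then each $A_i+B_{i+1}$ vanishes at $(y,F(a+y))$. At least one of them is a nonzero polynomial, which we call $Q_a(y,u)$. Under (C2) this already contradicts Lemma 3(ii).

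Under (C1), cover $\mathcal T_0$ by countably many balls contained in it. Take a ball $\Omega$ containing a point that is not good. By the above, $F|_\Omega$ is algebraic over $\mathbb R(c)$. Let $P\in\mathbb R[c,u]$ be its primitive minimal polynomial. By Gauss's lemma, $P(a+y,u)$ divides $Q_a(y,u)$ for every $a\in\Omega$ that is not good.

Define the *width* of a nonzero polynomial as its highest minus its lowest total degree in $y$. Width is additive under multiplication, and $Q_a$ has width at most one. So $P(a+y,u)$ has width at most one. If $P(a,\cdot)\not\equiv0$, its lowest degree is zero, and $P$ is affine in $c$. This contradicts Lemma 3(i). Thus the points of $\Omega$ that are not good lie in the null set $\{a:P(a,\cdot)\equiv0\}$. ∎

**Lemma 5.** *Assume (C1) or (C2), and let $x_0$ be a non-isolated point of $S$. For a.e. $\eta$ with $\eta x_0\in\mathcal T_0$, the following holds. If $Q(x,u)$ is linear in $x$, has degree at most $D$ in $u$, and satisfies $Q(x,F(\eta x))=0$ for $x\in S$ near $x_0$, then $Q(x_0,\cdot)\equiv0$.*

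*Proof.* *Step 1: an arc that does not depend on $\eta$.* Consider the ideal of real-analytic germs at $x_0$ that vanish on $S$ near $x_0$. The ring of germs is Noetherian, so the ideal has finitely many generators. Their common zero set contains $S$ near $x_0$, so $x_0$ is not isolated in it. The curve selection lemma (Łojasiewicz, 1965) says that a real-analytic set contains a nonconstant analytic arc through each of its non-isolated points. This gives an arc $\gamma(\tau)$ with $\gamma(0)=x_0$, along which every germ of the ideal vanishes. In particular its first coordinate is $1$.

The span of the coordinate functions of $\gamma$ has a basis $e_0=1,e_1,\dots,e_r$, with $r\ge1$ and
$$e_i(\tau)=\tau^{n_i}+O(\tau^{n_i+1}),\qquad0=n_0<n_1<\dots<n_r=:n .$$
We can write $Q(\gamma(\tau),u)=\sum_ie_i(\tau)Q_i(u)$. It therefore suffices to show that, for a.e. $\eta$, the germs
$$e_i(\tau)\,F(\eta\gamma(\tau))^\alpha,\qquad0\le i\le r,\quad|\alpha|\le D,\tag{5}$$
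are linearly independent.

*Step 2: one example is enough.* Fix a good $a$. On the affine space $\{\eta\in\mathbb R^{p\times d}:\eta x_0=a\}$, the Taylor coefficients of (5) are polynomials in $\eta$. Independence means that some finite minor of these coefficients is nonzero. If it holds at one point of this space, it thus holds at almost all points. By Lemma 4 and Fubini's theorem, we need only one such point for each good $a$.

*Step 3: rescaling.* Take $b$ and $f$ from the definition of goodness. Write $e_r=\omega^\top\gamma$, so that $\omega^\top x_0=0$. Define
$$\eta_\varepsilon x=a\,x_1+\varepsilon^{-n}b\,\omega^\top x,$$
where $x_1$ is the first coordinate of $x$. Then $\eta_\varepsilon x_0=a$, and $\eta_\varepsilon\gamma(\varepsilon\tau)\to a+b\tau^n$ coefficientwise as $\varepsilon\to0$. In (5), take $\eta=\eta_\varepsilon$, replace $\tau$ by $\varepsilon\tau$, and divide by $\varepsilon^{n_i}$. The resulting germs converge coefficientwise to $\tau^{n_i}f(\tau^n)^\alpha$.

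These limits are independent. Indeed, suppose $\sum_i\tau^{n_i}Q_i(f(\tau^n))=0$, and sort the powers of $\tau$ modulo $n$. We get $Q_i(f(s))=0$ for $0<i<r$, and $Q_0(f(s))+sQ_r(f(s))=0$. Goodness forces every $Q_i=0$. Hence some minor is nonzero in the limit, and so also for small $\varepsilon$. ∎

**Proof of Theorem 1.** Uniqueness holds for a.e. $\eta$ by Lemma 2 and (2). If $\mathcal I(\eta)$ is singular, then $Q(X,\pi_\eta(X))=0$ almost surely for some nonzero $Q$ that is linear in $x$ and of degree at most $D$ in $u$. We show that in fact $Q=0$.

(a) By (2), for a.e. trade-off instance the relatively open set $S_\eta=\{x\in S:\eta x\in\mathcal T_0\}$ spans $\mathbb R^d$. By continuity, $Q(x,F(\eta x))=0$ on $S_\eta$.

Under (C1) or (C2), note that $S$ has no isolated points, since $X$ has no atoms. Apply Lemma 5 at each point of a fixed countable dense subset of $S$. For a.e. $\eta$, we get $Q(x,\cdot)\equiv0$ on a dense subset of $S_\eta$. That subset spans $\mathbb R^d$, so $Q=0$.

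Under (C3), the identity holds on a set of $\tilde x$ of positive measure, and hence on a ball by analyticity. For a.e. $\eta$, the map $\tilde x\mapsto c=\eta x$ is onto. Choose affine coordinates $(c,z)$ for $\tilde x$, and write $Q=P_0(c,u)+\sum_iz_iP_i(u)$. Each of $P_0,P_1,\dots$ is affine in $c$ and vanishes at $(c,F(c))$ on a ball. By Lemma 3(i), they are all zero.

(b) Let $\zeta=\mu_1^{-1}(\theta_1)$. Regard $\xi_1-\zeta$ and $\partial_u\xi_0$ as polynomials in $(\tilde x,u)$. For a.e. $\eta$ they are not proportional, and each has degree one in $\tilde x$ with coprime coefficients in $\mathbb R[u]$. So both are irreducible.

Let $P$ be either one. By hypothesis, $P$ and $Q$ have a common root $u$ for a set of $\tilde x$ of positive measure. If $P$ did not divide $Q$, some polynomial combination of $P$ and $Q$ would be a nonzero polynomial in $\tilde x$ alone. It would vanish on that set, which is impossible. So both polynomials divide $Q$. Their product has degree two in $\tilde x$, which forces $Q=0$. ∎

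## Appendix B: Proof of Theorem 2

From now on, $C$ and $\kappa$ denote large and small positive constants that may change between lines. Let $h_t=\hat\eta_t-\eta$. Let $M_t$ be the score of the first $t$ rounds at $\eta$, and let
$$J_t=\sum_{s\le t}\operatorname{diag}_j\big(i_j(\xi_j)\phi_j\phi_j^\top\big)(X_s,A_s).$$

**Proof of Lemma 1.** By A3 and the optimality of $\hat\eta_t$,
$$\kappa\,h_t^\top(G_t-\mathrm{Id})h_t\le M_t^\top h_t.\tag{6}$$
Hence $\|h_t\|_{G_t}\le\kappa^{-1}\|M_t\|_{G_t^{-1}}+\operatorname{diam}\Theta$. For $\sigma$-sub-Gaussian scores, Theorem 1 of Abbasi-Yadkori et al. (2011) bounds each block of $M_t$: with probability at least $1-\delta$,
$$\|M_{j,t}\|^2_{G_{j,t}^{-1}}\le\sigma^2\big(\log\det G_{j,t}+2\log(1/\delta)\big).$$
Use $\log\det G_{j,t}\le C\log(t+2)$ and take a union bound over $j$. ∎

**Lemma 6.** *Suppose the maximizer at $X$ is almost surely unique under $\eta$. Let $\chi$ be continuous on $S\times[0,1]^m$, and put $\bar\chi=\mathbb E\chi(X,\pi_\eta(X))$. For every $\varepsilon>0$ there is $\delta>0$ such that:*

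*(i) every rule $\pi$ with $\sup_x\Delta_\eta(x,\pi(x))\le\delta$ has $|\mathbb E\chi(X,\pi(X))-\bar\chi|\le\varepsilon$;*

*(ii) every policy has $\mathbb P\big(|t^{-1}\sum_{s\le t}\chi(X_s,A_s)-\bar\chi|>\varepsilon\big)\le\mathbb P(\mathcal R_t>\delta t)+Ce^{-\kappa t}$.*

*Proof.* Let $N_a$ be the set of $x$ for which some $u$ has $\Delta_\eta(x,u)\le a$ and $|\chi(x,u)-\chi(x,\pi_\eta(x))|\ge\varepsilon/4$. By compactness, a context lying in every $N_a$ has two maximizers. So $\mathbb P(X\in N_a)\to0$ as $a\downarrow0$. For all $x$ and $u$,
$$|\chi(x,u)-\chi(x,\pi_\eta(x))|\le\varepsilon/4+2\|\chi\|_\infty\big(\mathbf 1_{N_a}(x)+\Delta_\eta(x,u)/a\big).$$
Choose $a$ small, and then $\delta/a$ small. This proves (i). For (ii), also apply Hoeffding's inequality to $\mathbf 1_{N_a}(X_s)$ and to $\chi(X_s,\pi_\eta(X_s))$. ∎

Let $V(\pi,\eta)=\mathbb E\,U(\eta X,\pi(X))$ and $W(\eta)=\max_\pi V(\pi,\eta)$.

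**Lemma 7.** *Under the linear penalty, for a.e. $\eta$ there is an expansion*
$$W(\eta+h)=W(\eta)+g^\top h+\tfrac12h^\top H_1h+o(|h|^2).$$
*Moreover (1) holds with $H=H_1-H_2$, where $H_2$ is the Hessian of $V(\pi_\eta,\cdot)$ at $\eta$.*

*Proof.* On a ball containing $\Theta$, the first three derivatives of $V(\pi,\cdot)$ are bounded uniformly in $\pi$. So for large $C$, all the functions $V(\pi,\cdot)+C|\cdot|^2$ are convex, as is their maximum.

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), a convex function has a second-order expansion at a.e. point, and its subgradients have the corresponding first-order expansion there. This gives the expansion of $W$. Since $V(\pi_{\eta+h},\cdot)$ touches $W$ from below at $\eta+h$, its gradient there is $g+H_1h+o(|h|)$. By Lemma 6(i), its Hessian there tends to $H_2$. Expanding it from $\eta+h$ back to $\eta$,
$$V(\pi_{\eta+h},\eta)=W(\eta+h)-(g+H_1h)^\top h+\tfrac12h^\top H_2h+o(|h|^2).$$
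The right side is $W(\eta)-\frac12h^\top Hh+o(|h|^2)$. ∎

**Proof of Theorem 2.**

*Step 1: sublinear regret.* With probability $1-O(T^{-2})$, we have $\|h_t\|_{G_t}\le\beta_t$ for all $t\in[\sqrt T,T]$. Work on this event.

A greedy dose always has gap at most $C|h_t|$. In Algorithm 1 this is at most $C\log(t+2)/\sqrt t$. An optimistic dose has gap at most $2L\beta_tw_t(X_{t+1},A_{t+1})$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) gives $\sum_{t<T}w_t(X_{t+1},A_{t+1})^2\le C\log T$. By Cauchy–Schwarz, $\mathcal R_T\le C\sqrt T\log T$. This proves (a).

For $\epsilon_t$-greedy, the random doses contribute independent positive semidefinite terms to $G_t$, whose expected sum is at least $\kappa(\log t)^2\,\mathrm{Id}$. By the matrix Chernoff bound, $\lambda_{\min}(G_t)\ge\kappa\log^2t$ except with probability $O(t^{-5})$. In that case $|h_t|\le C/\sqrt{\log t}$. Except with probability $O(T^{-2})$, at most $\sqrt T$ doses are random. So both policies satisfy
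$$\mathbb P(\mathcal R_t>\delta t)=O(t^{-2})\quad\text{for every }\delta>0.\tag{7}$$

*Step 2: the design grows linearly.* Let $\eta$ be informative. By (7) and Lemma 6(ii), $G_t-\mathrm{Id}\succeq\kappa t\,\mathrm{Id}$ except with probability $O(t^{-2})$. So round $t+1$ of Algorithm 1 is optimistic with probability $O(t^{-2})$, which is summable.

When the design bound holds, (6) gives $|h_t|\le C|M_t|/t$. Burkholder's inequality gives $\mathbb E|M_t|^4=O(t^2)$. As $\Theta$ is bounded,
$$\mathbb E|h_t|^4=O(t^{-2}).\tag{8}$$
The expected regret of round $t+1$ is $\mathbb E\rho_\eta(h_t)$, up to $O(t^{-2})$ for Algorithm 1 and up to $O(\log t/t)$ for $\epsilon_t$-greedy. Since $\rho_\eta(h)\le C|h|$, both $O(\sqrt T)$ bounds follow.

On a compact set of regular instances we have, uniformly,
$$\kappa|u-\pi_\eta(x)|^2\le\Delta_\eta(x,u)\le C|u-\pi_\eta(x)|^2.\tag{9}$$
There $\pi_\eta$ is locally Lipschitz in $\eta$, so $\rho_\eta(h)\le C|h|^2$ and $\mathcal I$ is continuous. The sets $N_a$ in Lemma 6 are empty for a common $a>0$. If the instances are also informative, (8) thus holds uniformly. This completes (b).

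*Step 3: the constant.* With probability tending to one, $\hat\eta_t$ is interior to $\Theta$. Then $M_t=\tilde J_th_t$, where $\tilde J_t$ is the negative Hessian of the log-likelihood averaged over the segment from $\eta$ to $\hat\eta_t$. By A3, $\tilde J_t-J_t$ is a martingale with bounded increments plus a term $O(t|h_t|)$. By Lemma 6, $J_t/t\to\mathcal I$ in probability, and also in mean because it is bounded. Thus
$$\sqrt t\,h_t-\mathcal I^{-1}M_t/\sqrt t\to0$$
in probability. The fourth-moment bounds upgrade this to $L^2$. Since $\mathbb EM_tM_t^\top=\mathbb EJ_t$, we get $t\,\mathbb Eh_th_t^\top\to\mathcal I^{-1}$.

By (1) and boundedness, $\rho_\eta(h)\le C|h|^2$ whenever $\eta+h\in\Theta$. So (8) makes $t\rho_\eta(h_t)$ uniformly integrable, and $t\,\mathbb E\rho_\eta(h_t)\to\Gamma$. Summing over $t$ gives (c) and the rest of (d). ∎

## Appendix C: Proof of Theorem 3

**Part (a).** For positivity, Fatou's lemma applied to (1) gives
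$$H\succeq\mathbb E\big[\mathbf 1\{\eta X\in\mathcal T_0\}(D_\eta\pi_\eta)^\top(-\nabla_u^2U)\,D_\eta\pi_\eta\big].$$
By Lemma 2, the right side is nonzero at a.e. trade-off instance.

Suppose the lower bound fails. Then there are $\varepsilon>0$, $T_0$ and a set $E$ of positive measure with the following properties. Its instances are informative and satisfy Lemma 7, $\Gamma$ is bounded on $E$, and
$$R_T(\eta)\le(\Gamma(\eta)-\varepsilon)\log T\qquad(\eta\in E,\ T\ge T_0).\tag{10}$$
Let $r_t(\eta)$ be the expected regret of round $t+1$. Let $\nu$ be a smooth, compactly supported density with finite Fisher information $\mathcal I_\nu$. Fix a Lebesgue density point $\eta\in E$, and let $\nu_t$ be the law of $\eta+h/\sqrt t$ for $h\sim\nu$. Then $\nu_t(E)\to1$.

*From regret to estimation.* Draw the true instance $\eta'$ from $\nu_t(\cdot\mid E)$. Let $\bar\eta$ and $\Sigma$ be its posterior mean and covariance after $t$ rounds. Both $\eta'$ and $\bar\eta$ are always within $C/\sqrt t$ of $\eta$.

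The rule $\tilde\pi$ that maximizes posterior expected utility therefore has $\Delta_\eta\le C/\sqrt t$ at every context. Expanding around $\bar\eta$ and using Lemma 6(i), its posterior expected value is at most
$$W(\bar\eta)+\tfrac12\operatorname{tr}(H_2\Sigma)+o(1/t),$$
uniformly over histories. By Lemma 7,
$$\mathbb E[W(\eta')-W(\bar\eta)]=\tfrac12\operatorname{tr}(H_1\,\mathbb E\Sigma)+o(1/t).$$
No policy does better than $\tilde\pi$ in round $t+1$, so
$$\mathbb E\,r_t(\eta')\ge\tfrac12\operatorname{tr}(H\,\mathbb E\Sigma)-o(1/t).$$

*The estimation error.* The matrix $\mathbb E\Sigma$ is the mean squared error matrix of $\bar\eta$. Replacing the prior by $\nu_t$, with the same estimator, changes it by $o(1/t)$. The van Trees inequality (Gill & Levit, 1995) says that a mean squared error matrix dominates the inverse of the sum of the average data information and the prior information. Here that inverse is $(\bar J_t+t\mathcal I_\nu)^{-1}$, where $\bar J_t$ is the $\nu_t$-average of $\mathbb E_{\eta'}J_t$.

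Under $\eta$, (10) and Lemma 6(ii) give $J_t/t\to\mathcal I(\eta)$ in probability. On the support of $\nu_t$, A3 bounds the Kullback–Leibler divergence of the $t$-round law under $\eta'$ from that under $\eta$ by a constant. So events whose probability under $\eta$ tends to zero have the same property uniformly under $\eta'$. Since the $i_j$ are continuous, $\bar J_t/t\to\mathcal I(\eta)$. Therefore
$$\liminf_t\ t\int(\mathbf 1_Er_t)(\eta+h/\sqrt t)\,\nu(h)\,dh\ \ge\ \tfrac12\operatorname{tr}\big(H(\mathcal I+\mathcal I_\nu)^{-1}\big).$$

*Integration.* Integrate over $\eta\in E$, using Fatou's lemma and the translation invariance of Lebesgue measure. Then dilate $\nu$ so that $\mathcal I_\nu\downarrow0$. This gives $\liminf_tt\int_Er_t\ge\int_E\Gamma$. Summing over $t$ contradicts (10).

**Two facts for parts (b) and (c).** First, suppose $\Delta_\eta(x,u)+\Delta_{\eta'}(x,u)\ge\delta$ for all $u$ and all $x$ in a set $S'$. Suppose also that the two $T$-round laws have divergence at most $K$. By the Bretagnolle–Huber inequality, the laws of the history before any round overlap in mass at least $e^{-K}/2$. Given that history, the next context and dose have the same law under both instances. Hence
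$$R_T(\eta)+R_T(\eta')\ge\tfrac12e^{-K}\,T\delta\,\mathbb P(X\in S').\tag{11}$$

Second, let $E$ be compact with positive measure, and let $\Lambda$ be a $C^1$ vector field near $E$. For every small $\varepsilon$, there is $\eta\in E$ with $\eta+\varepsilon\Lambda(\eta)\in E$. Indeed, $E$ and its image each have measure at least $(1-o(1))|E|$, and both lie in a neighborhood of $E$ of measure $(1+o(1))|E|$.

If (b) or (c) fails, Egorov's theorem gives a compact set $E$ of the relevant instances, of positive measure, on which $R_T/\sqrt T\to0$ uniformly. We contradict this in each case.

**Part (b).** In the three cases, respectively, let
$$Q_\eta(x,u)=\partial_{u_1}\xi_0(\eta x,u),\qquad Q_\eta(x,u)=\partial_{u_1}U(\eta x,u),\qquad Q_\eta(1,u)=u_1-(\pi_\eta(1))_1 .$$
Each $Q_\eta$ is an admissible benefit predictor that depends smoothly on $\eta$. It vanishes at $u=\pi_\eta(x)$, and its gradient in $u$ is nonzero there. In the first two cases this last fact follows from the nonsingular Hessian.

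Take $\varepsilon=T^{-1/4}$. Let $\eta'$ be $\eta$ with $\varepsilon Q_\eta$ added to the benefit predictor. By the second fact, we may choose $\eta$ so that $\eta,\eta'\in E$.

At $u=\pi_\eta(x)$ we have $\nabla_uU(\eta'x,u)=\varepsilon\mu_0'(\xi_0)\nabla_uQ_\eta$. This gradient vanishes at the nearby point $\pi_{\eta'}(x)$ and is Lipschitz in between. So $|\pi_{\eta'}(x)-\pi_\eta(x)|\ge\kappa\varepsilon$, and by (9) we may take $S'=S$ and $\delta=\kappa\varepsilon^2$.

By (9) we also have $Q_\eta^2\le C\Delta_\eta$. The divergence, computed under $\eta$, is thus at most $C\varepsilon^2R_T(\eta)=o(1)$. Now (11) gives $R_T(\eta)+R_T(\eta')\ge\kappa\sqrt T$, a contradiction.

**Part (c).** Let $\zeta=\mu_1^{-1}(\theta_1)$. For a.e. $c_1$, the polynomial $\xi_1-\zeta$ has finitely many roots, all simple. At such a root, the one-sided derivatives of $U$ are
$$\mu_0'(\xi_0)\partial_u\xi_0\qquad\text{and}\qquad\mu_0'(\xi_0)\partial_u\xi_0-\lambda_1\mu_1'(\zeta)\partial_u\xi_1 .$$
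Both are nonzero for a.e. $c_0$. By Lemma 2 and (2), a.e. instance in question therefore has a context $x_0\in S$ whose unique maximizer is an interior simple root with nonzero one-sided derivatives.

This situation persists for nearby instances and contexts. After shrinking $E$ to a subset of positive measure, there is thus a set $S'$ of positive probability on which $\pi_\eta(x)$ is that root and $\Delta_\eta(x,u)\ge\kappa|u-\pi_\eta(x)|$, for all $\eta\in E$.

Take $\varepsilon=T^{-1/2}$. Let $\eta'$ add the constant $\varepsilon$ to the harm predictor, and choose $\eta,\eta'\in E$ as before. The root moves by at least $\kappa\varepsilon$, and the divergence is at most $C\varepsilon^2T=C$. So (11), with $\delta=\kappa\varepsilon$, gives $R_T(\eta)+R_T(\eta')\ge\kappa\sqrt T$, again a contradiction. ∎
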